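# A Short Proof of Strong Convergence of a Viscosity Algorithm for Split Common Fixed Point Problems with Averaged Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Duan, Zheng and Zhao for the split common fixed point problem. The hypotheses are theirs: a consistent problem for two averaged mappings in real Hilbert spaces, vanishing nonsummable viscosity parameters, stepsizes bounded away from the ends of the admissible interval, and summable errors. We show that every closed ball of positive radius about the target solution is eventually invariant under the error-free steps of the algorithm. The distance from the iterates to such a ball then satisfies a linear recursion. No preliminary bound on the iterates and no subsequence lemma of Maingé or He–Yang type is needed. The same argument gives bounded perturbation resilience.

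**Keywords:** split common fixed point problem; viscosity algorithm; averaged mapping; invariant ball; strong convergence; bounded perturbation resilience

**MSC:** 47H05; 47H09; 47H10; 47J25

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. Given $U:H_1\to H_1$ and $T:H_2\to H_2$, the *split common fixed point problem* (SCFPP) asks for an element of

$$S:=\{x\in H_1:\ Ux=x,\ TAx=Ax\}. \tag{1}$$

When $U$ and $T$ are metric projections, this is the split feasibility problem of Censor and Elfving [1], for which Byrne [2] designed the CQ algorithm.

In 2009, Censor and Segal [3] treated the SCFPP for directed operators by the iteration

$$x_{n+1}=U(x_n-\tau A^*(I-T)Ax_n).$$

Strongly convergent variants for quasi-nonexpansive mappings were given by Zhao and He [4] in 2012 and by Kraikaew and Saejung [5] in 2014.

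In 2018, Duan, Zheng and Zhao [6] considered averaged mappings $U,T$, a contraction $h$ and summable errors $e_n$. Their main theorem, which is Theorem 1 below, gives the strong convergence of

$$x_{n+1}=\alpha_nh(x_n+e_n)+(1-\alpha_n)U\big(x_n-\tau_nA^*(I-T)Ax_n+e_n\big),\qquad n\ge0. \tag{2}$$

They bound the iterates, derive two recursions for the squared distance to a solution, and combine these through a subsequence lemma of He and Yang [7].

Another route uses the strongly nonexpansive sequences studied by Aoyama and Kimura [8] and by Aoyama and Toyoda [9]. The argument in [9], which also works in suitable Banach spaces, first treats a constant $h$. It bounds the iterates, uses Maingé's lemma [10] to prove that their distance to the solution converges, and then shows that the limit is zero. A comparison of orbits in the manner of Suzuki [11] extends the result to contractions. Summable errors can be added by a further comparison, as in [12, Lemma 3.2]. In 2026, Barros, Behling, Guigues and Santos [13] analyzed Halpern's iteration in finite dimensions using a related scalar lemma, proved by examining the indices at which a sequence crosses a fixed level.

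These subsequence lemmas are used because the distance from $x_n$ to the solution $x^*$ need not decrease. In this paper, we measure instead the distance to a small ball $B$ centered at $x^*$. Under the hypotheses of Theorem 1, the error-free step of (2) maps $B$ into itself for all large $n$. If $\rho$ is the contraction constant of $h$, it follows at once that

$$\operatorname{dist}(x_{n+1},B)\le\big(1-(1-\rho)\alpha_n\big)\operatorname{dist}(x_n,B)+\|e_n\|,$$

and iterating this inequality proves the theorem.

The individual estimates are familiar. In particular, inequality (11) below is of the type used for Browder's approximating curve [14], and also in Maingé's method at the indices where the distance increases (see [9, Lemmas 2.10 and 3.3]). That use and the level crossings of [13, Lemma 3.1] are the closest antecedents known to us. Our contribution is to apply the estimate to arbitrary points of a fixed ball. This yields an invariance property of the mappings themselves, after which no subsequence of the iterates has to be examined.

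## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $Fix(R)$ for the fixed point set of a mapping $R$.

**Definition 1.** *A mapping $R:H\to H$ is called*

(i) *nonexpansive if it is $1$-Lipschitz;*

(ii) *a $\rho$-contraction if it is $\rho$-Lipschitz, where $0\le\rho<1$;*

(iii) *$\gamma$-averaged if $R=(1-\gamma)I+\gamma N$, where $0\le\gamma<1$ and $N$ is nonexpansive.*

We use Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the projection theorem. The last says that the metric projection $P_C$ onto a nonempty closed convex set $C$ exists and is nonexpansive, and that $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

The next two lemmas are standard (see, for example, [15] and the analysis of split algorithms in [2,3]). We prove them to keep the argument self-contained.

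**Lemma 1.** *Let $R:H\to H$ be $\gamma$-averaged with $0<\gamma<1$, and put $D=I-R$. Then*

$$\|Dx-Dy\|^2\le2\gamma\langle Dx-Dy,x-y\rangle,\qquad\forall x,y\in H. \tag{3}$$

*Moreover:*

(i) *if $y_n\rightharpoonup y$ and $Dy_n\to0$, then $y\in Fix(R)$;*

(ii) *$Fix(R)$ is closed and convex.*

**Proof.** The mapping $I-D/\gamma$ is nonexpansive, and expanding $\|x-y-(Dx-Dy)/\gamma\|^2\le\|x-y\|^2$ gives (3).

For (i), put $x=y_n$ in (3) and pass to the limit to get $\|Dy\|^2\le0$.

For (ii), observe that $Dy=0$ if and only if $\|Dx\|^2\le2\gamma\langle Dx,x-y\rangle$ for every $x$. One direction is (3), and the other follows by taking $x=y$. Each of these inequalities defines a closed convex set of points $y$. □

**Lemma 2.** *Let $T:H_2\to H_2$ be $\gamma$-averaged with $0<\gamma<1$. Put $L=\|A^*A\|$ and $G=I-\tau A^*(I-T)A$, where $\tau>0$. Then, for all $x,y\in H_1$,*

$$\|Gx-Gy\|^2\le\|x-y\|^2-\tau\Big(\frac1\gamma-\tau L\Big)\|(I-T)Ax-(I-T)Ay\|^2. \tag{4}$$

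**Proof.** With $d=(I-T)Ax-(I-T)Ay$, we have

$$\|Gx-Gy\|^2=\|x-y\|^2-2\tau\langle d,Ax-Ay\rangle+\tau^2\|A^*d\|^2.$$

Now use $2\langle d,Ax-Ay\rangle\ge\|d\|^2/\gamma$, which is (3), and $\|A^*d\|^2\le L\|d\|^2$. □

When $A=I$ and $\tau=1$, we have $G=T$. Thus (4) also applies to an averaged mapping itself, with coefficient $1/\gamma-1$.

## 3. The Main Results

As in the viscosity method of Moudafi [16] and Xu [17], the limit is selected by a variational inequality:

$$x^*\in S,\qquad\langle h(x^*)-x^*,y-x^*\rangle\le0,\quad\forall y\in S. \tag{5}$$

The errors $e_n\in H_1$ may depend on the iterates, so the choice $e_n=e(x_n)$ of [6] is included. We read $1/(\gamma_2L)$ as $\infty$ when $\gamma_2L=0$.

**Theorem 1** ([6, Theorem 1])**.** *Let $U:H_1\to H_1$ be $\gamma_1$-averaged, $T:H_2\to H_2$ be $\gamma_2$-averaged, and $h:H_1\to H_1$ be a $\rho$-contraction. Put $L=\|A^*A\|$. Suppose that $S\ne\emptyset$ and that*

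(i) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;*

(ii) *$0<\liminf_{n\to\infty}\tau_n\le\limsup_{n\to\infty}\tau_n<\dfrac1{\gamma_2L}$;*

(iii) *$\sum_{n=0}^\infty\|e_n\|<\infty$.*

*Then (5) has exactly one solution $x^*$, and the sequence (2) converges strongly to $x^*$ for every $x_0\in H_1$.*

**Proof.** We may assume $\gamma_1,\gamma_2>0$. Indeed, a $0$-averaged mapping is the identity, so its coefficient can be replaced by a positive number small enough to preserve (ii).

By Lemma 1(ii), the set $S=Fix(U)\cap A^{-1}(Fix(T))$ is closed and convex. Hence (5) says that $x^*=P_Sh(x^*)$, and this has exactly one solution because $P_Sh$ is a contraction. Put

$$G_n=I-\tau_nA^*(I-T)A,\qquad V_n=UG_n,\qquad F_n=\alpha_nh+(1-\alpha_n)V_n.$$

By (ii), the sequence $\{\tau_n\}$ is bounded. After discarding finitely many indices, we also have $\tau_n>0$, and both $\tau_n(1/\gamma_2-\tau_nL)$ and $1/\gamma_1-1$ are at least some constant $c>0$. Apply Lemma 2 to $G_n$ and to $U$, both of which fix $x^*$. It shows that these mappings are nonexpansive and that

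$$c\|(I-T)Ay\|^2+c\|(I-U)G_ny\|^2\le\|y-x^*\|^2-\|V_ny-x^*\|^2,\qquad\forall y\in H_1. \tag{6}$$

Consequently,

$$F_n\text{ is }q_n\text{-Lipschitz},\qquad q_n:=1-(1-\rho)\alpha_n. \tag{7}$$

Since $h$ and $U$ are nonexpansive, the numbers $\varepsilon_n:=\|x_{n+1}-F_nx_n\|$ satisfy $\varepsilon_n\le\|e_n\|$, so

$$\sum_n\varepsilon_n<\infty. \tag{8}$$

Fix $r>0$ and let $B=\{y\in H_1:\|y-x^*\|\le r\}$.

**Step 1.** We show that

$$F_n(B)\subset B\quad\text{for all sufficiently large }n. \tag{9}$$

Otherwise, along a subsequence of indices, there are points $y_n\in B$ with $w_n:=F_ny_n\notin B$ and $y_n\rightharpoonup y$ for some $y$. All limits in this step are taken along that subsequence. Since $V_ny_n\in B$ and $h$ is bounded on $B$, we have $\alpha_n>0$ and

$$w_n-V_ny_n=\alpha_n\big(h(y_n)-V_ny_n\big)\to0.$$

As $V_ny_n$ lies in $B$ and $w_n$ lies outside it, $\|V_ny_n-x^*\|\to r$. Since $\|y_n-x^*\|\le r$, inequality (6) gives

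$$(I-T)Ay_n\to0,\qquad(I-U)G_ny_n\to0. \tag{10}$$

Thus $y_n-G_ny_n\to0$ and $G_ny_n-V_ny_n\to0$, so $G_ny_n\rightharpoonup y$ and $w_n\rightharpoonup y$. Also $Ay_n\rightharpoonup Ay$. By (10) and Lemma 1(i), we have $y\in S$.

Put $u=h(x^*)-x^*$, so that $F_nx^*=x^*+\alpha_nu$. From (7) and $\|y_n-x^*\|\le\|w_n-x^*\|$, we get

$$\begin{aligned}\|w_n-x^*\|^2&=\langle F_ny_n-F_nx^*,w_n-x^*\rangle+\alpha_n\langle u,w_n-x^*\rangle\\&\le q_n\|w_n-x^*\|^2+\alpha_n\langle u,w_n-x^*\rangle.\end{aligned} \tag{11}$$

Rearranging and dividing by $\alpha_n$ yields $\langle u,w_n-x^*\rangle\ge(1-\rho)r^2$. In the limit, $\langle u,y-x^*\rangle\ge(1-\rho)r^2>0$, which contradicts (5). This proves (9).

**Step 2.** We show that $d_n:=\operatorname{dist}(x_n,B)\to0$.

For large $n$, the point $F_nP_Bx_n$ lies in $B$ by (9). Hence

$$d_{n+1}\le\|F_nx_n-F_nP_Bx_n\|+\varepsilon_n\le q_nd_n+\varepsilon_n.$$

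For large $m$ and all $n\ge m$, iterating this inequality gives

$$d_{n+1}\le d_m\exp\Big(-(1-\rho)\sum_{k=m}^n\alpha_k\Big)+\sum_{k=m}^\infty\varepsilon_k.$$

Let $n\to\infty$ and then $m\to\infty$. By (i) and (8), $d_n\to0$.

Therefore $\limsup_{n\to\infty}\|x_n-x^*\|\le r$. Since $r>0$ was arbitrary, $x_n\to x^*$. □

The only property of $\{x_n\}$ used in the two steps is (8). The proof therefore also covers the perturbed algorithm

$$\begin{cases}z_n=x_n+\beta_n\nu_n,\\ x_{n+1}=\alpha_nh(z_n+e_n)+(1-\alpha_n)U\big(z_n-\tau_nA^*(I-T)Az_n+e_n\big).\end{cases} \tag{12}$$

**Theorem 2** ([6, Theorem 2])**.** *Under the hypotheses of Theorem 1, let $\{\nu_n\}\subset H_1$ be bounded, and let $\beta_n\ge0$ with $\sum_{n=0}^\infty\beta_n<\infty$. Then, for every $x_0\in H_1$, the sequence $\{x_n\}$ in (12) converges strongly to the solution of (5).*

**Proof.** For large $n$, we have

$$\|x_{n+1}-F_nx_n\|\le\|x_{n+1}-F_nz_n\|+\|F_nz_n-F_nx_n\|\le\|e_n\|+\beta_n\|\nu_n\|.$$

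Thus (8) holds, and Steps 1 and 2 apply unchanged. □

## 4. Examples

The following two examples are not needed for the proofs. The first shows the role of condition (ii) in Step 1.

**Example 1.** Let $H_1=H_2=\mathbb R$, $A=U=I$, $T=0$, $h\equiv1$ and $\tau_n\equiv\tau$. Then $S=\{0\}$, the mapping $T$ is $\frac12$-averaged, and (ii) reads $0<\tau<2$. Here $F_ny=\alpha_n+(1-\alpha_n)(1-\tau)y$, so $[-r,r]$ is invariant under $F_n$ exactly when

$$\alpha_n+(1-\alpha_n)|1-\tau|\,r\le r.$$

For $0<\tau<2$, this holds as soon as $\alpha_n\le(1-|1-\tau|)r$. For $\tau=0$ or $\tau=2$, it fails whenever $r<1$ and $\alpha_n>0$.

The second example concerns the errors. Step 1 of the proof in [6] asserts that $\varepsilon_n/\alpha_n$ is bounded, but this does not follow from the hypotheses.

**Example 2.** Let $H_1=H_2=\mathbb R$, $A=U=T=I$, $h=0$, $\tau_n=1$ and $\alpha_n=1/(n+2)$. Put $e_n=1/k^2$ when $n=2^k$ with $k\ge1$, and $e_n=0$ otherwise. (For irrational $x_0$ the iterates are distinct, so these errors have the form $e(x_n)$.) All hypotheses of Theorem 1 hold. However, $\varepsilon_n=(1-\alpha_n)e_n$, so along $n=2^k$,

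$$\frac{\varepsilon_n}{\alpha_n}=\frac{2^k+1}{k^2}\to\infty.$$

This point in [6] can be repaired by comparison with the error-free orbit. It does not arise in Section 3, where the errors are never divided by $\alpha_n$.

## 5. Conclusions

We have proved both convergence theorems of [6] under their original hypotheses. They follow from two properties of the error-free steps $F_n$: they eventually preserve each closed ball of positive radius about $x^*$, and the products of their Lipschitz constants tend to zero.

Compared with [6], the proof dispenses with the preliminary bound on the iterates, the two squared-distance recursions and the He–Yang lemma. It also needs no results on compositions of averaged mappings and no convergent subsequence of stepsizes. Compared with the route through [9], it dispenses with Maingé's lemma and with the separate reductions to a constant $h$ and to exact iterates.

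Step 2 uses nonexpansiveness between arbitrary pairs of points. The argument as written therefore does not cover the quasi-nonexpansive mappings of [4,5].
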